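# Exact convergence rates of MOD and ODL in the presence of rare atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does a rarely used atom slow down dictionary learning? We answer this question for the Method of Optimal Directions (MOD) and the simultaneous form of Online Dictionary Learning (ODL), run with thresholding on one batch of $N$ noiseless signals with non-uniformly distributed supports. For an incoherent generating dictionary with $K$ atoms, both local convergence rates are asymptotically explicit functions of two numbers. These are $a=K/N$ and the largest share $\tau$ of an atom's energy that it spends in the company of one other atom. The rate of MOD is $a+(1-a)\tau$. The rate of ODL stays at $a+2\sqrt a$ until $\tau$ passes a critical value, so ODL is unstable below $(3+2\sqrt2)K$ signals. Above this threshold both algorithms converge locally if and only if no atom is always accompanied by the same other atom. In particular, two appearances of an atom can suffice to recover it exactly.

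**Keywords:** dictionary learning; MOD; ODL; convergence rate; rare atoms; rejective sampling; Marchenko–Pastur law

## 1 Introduction

In dictionary learning one observes signals $Y=(y_1,\dots,y_N)=\Phi X$, where the dictionary $\Phi\in\mathbb R^{d\times K}$ has unit norm columns, called atoms, and each column of $X$ has $S$ non-zero entries. The task is to find $\Phi$. Two standard algorithms are MOD, [9], and ODL, [15]. We consider them in the form analysed by Ruetz and Schnass, [20], where all atoms are updated simultaneously, as also proposed in [12].

> **Algorithm 1: one iteration of MOD or ODL.** The input is $\Psi,Y,S$ and $\kappa\ge\sqrt2$.
> 1. For each $n$ select the $S$ atoms with the largest $|\langle\psi_k,y_n\rangle|$. Let $\hat x_n$ contain the least squares coefficients of $y_n$ on these atoms. If $\|\hat x_n\|\ge\kappa\|y_n\|$, replace $\hat x_n$ by zero.
> 2. With $M=\hat X\hat X^*$ for MOD and $M=\operatorname{diag}(\hat X\hat X^*)$ for ODL, compute
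> $$U=\Psi+(Y-\Psi\hat X)\hat X^*M^{-1}.\tag{1}$$
> 3. Normalise the columns of $U$.

Whenever $M$ is invertible, (1) agrees with the updates in [20] up to a positive scaling of the columns.

The distinctive feature of [20] is that atom $k$ may appear with its own probability $\pi_k$. It is shown there that both algorithms contract by a factor $3/4$ on a large region around $\Phi$, down to an accuracy $\delta$. Every iteration needs at least of the order of $\delta^{-2}\log K/\min_k\pi_k^3$ fresh signals.

This guarantee is the same for both algorithms, and its cost is dominated by the rarest atom. It leads to the question what a rare atom really costs, and whether it costs MOD and ODL the same.

**Our Contribution.** We compute the local convergence rate of both algorithms on one fixed batch. The result covers batches that are only slightly larger than the dictionary and atoms that appear only a bounded number of times. The rates turn out to be independent of the dictionary, and they depend on the supports through a single statistic. They are different for the two algorithms, and they yield an exact criterion for local convergence as well as improved step sizes.

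The main tool is an isotropic Marchenko–Pastur law that holds in operator norm on a subspace of dimension at least $NS$. This subspace is built from the same supports as the random matrix itself.

**Organisation.** Section 2 defines the rates and Section 3 the signal model. Section 4 states, discusses and proves the main theorem, and Section 5 concludes. The proof uses four lemmas, which are proved in Appendix A from the published results listed in Appendix B.

## 2 Notation and setting

We write $^*$ for transposition, $\|\cdot\|$ for the Euclidean or operator norm, $\Phi_I$ for the columns indexed by $I$, and $D_v$ for the diagonal matrix with diagonal $v$. The coherence is $\mu=\max_{j\ne k}|\langle\phi_j,\phi_k\rangle|$. Bounding the off-diagonal part of $D_v\Phi^*\Phi D_v$ by its Frobenius norm gives
$$\|\Phi D_v\|^2\le\|v\|_\infty^2+\mu\|v\|^2.\tag{2}$$

Let $I_n$ be the support of the $n$-th column $x_n$ of $X=(x_{kn})$, and let $N_k$ be the number of supports containing $k$. If every atom occurs, we set
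$$m_k=\sum_nx_{kn}^2,\qquad A=X^*D_m^{-1/2},\qquad B=A^*A,\qquad s_{nk}=A_{nk}^2.$$
Thus $\sum_ns_{nk}=1$. The statistic that governs the rates is
$$\tau=\max_k\tau_k,\qquad \tau_k=\max_{j\ne k}\sum_{n:\,j\in I_n}s_{nk}.\tag{3}$$
For coefficients $\pm1$ it is the largest empirical probability of seeing atom $j$ given atom $k$. We have $\tau<1$ if and only if, for each $k$, the supports containing $k$ intersect only in $k$.

A dictionary near $\Phi$ has atoms proportional to $\phi_k+z_k$ with $z_k\perp\phi_k$. We use the coordinates
$$w=(\sqrt{m_k}\,z_k)_k\in\mathcal E:=\bigoplus_k\phi_k^\perp\subset\mathbb R^K\otimes\mathbb R^d.$$
One iteration is then a map $w\mapsto F(w)$. If $F(0)=0$ and $F$ has Jacobian $J$ at $0$, the *rate* $\rho$ is the spectral radius of $J$. It does not depend on the choice of coordinates.

Let $\Pi_k$, $\Pi$ and $P_n$ be the orthogonal projections onto $\phi_k^\perp$, $\mathcal E$ and the span of $\Phi_{I_n}$. We define
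$$\mathcal A=(A\otimes\mathbb I_d)|_{\mathcal E},\qquad \mathcal P=\bigoplus_nP_n,\qquad\mathcal Q=\mathbb I-\mathcal P,\qquad\mathcal G=\mathcal A^*\mathcal Q\mathcal A.$$
The constants $c,C>0$ may change from line to line and depend only on the parameters $\gamma,\eta$ below. For operators, $o(1)$ refers to the operator norm.

## 3 Probabilistic model

We use the model of [20].

**Definition 1 (Signal model).** Let $0<p_k\le1/6$ and $\sum_kp_k=S$. A *Poisson sample* contains each index $k$ independently with probability $p_k$. A *rejective sample* is a Poisson sample conditioned to have size $S$. The signals are independent copies of $y=\sum_{k\in I}c_k\sigma_k\phi_k$. Here $I$ is a rejective sample, the $c_k\in[\gamma,1]$ are i.i.d., the $\sigma_k$ are i.i.d. uniform signs, and these three ingredients are independent.

The inclusion probabilities $\pi_k=\mathbb P(k\in I)$ satisfy $p_k\le\frac65\pi_k$, see [20]. The indicators of a rejective sample are negatively associated, [13]. In particular
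$$\mathbb P(T\subseteq I)\le\prod_{k\in T}\pi_k.\tag{4}$$

Put $a=K/N$ and $L=\log N$. We call atom $k$ *rare* if $N\pi_k<L^7$, and *frequent* otherwise. Subscripts $\mathrm r$ and $\mathrm f$ restrict $A$, $\mathcal A$ and $w$ to these two classes. Let $W_n=\mathbb I_d$ if $I_n$ contains a rare atom and $W_n=P_n$ otherwise. The range of the projection $\mathcal W=\bigoplus_nW_n$ contains the ranges of both $\mathcal P$ and $\mathcal A_{\mathrm r}$.

Let $\lambda_\pm=(1\pm\sqrt a)^2$ and consider the Marchenko–Pastur law
$$\nu=(1-a)\delta_0+\frac{\sqrt{(\lambda_+-x)(x-\lambda_-)}}{2\pi x}\mathbf 1_{[\lambda_-,\lambda_+]}(x)\,dx.$$
Its Stieltjes transform $g(\lambda)=\int(\lambda-x)^{-1}d\nu(x)$ satisfies the classical equation
$$\lambda=\frac1g+\frac a{1-g}.\tag{5}$$
Selecting the branches with $g(\infty)=0$ and $g(0+)=\infty$ gives
$$g(\lambda)<1\ \text{ for }\lambda>\lambda_+,\qquad g\Big((1-q)\big(1-\tfrac aq\big)\Big)=\frac1{1-q}\ \text{ for }\sqrt a<q<1.\tag{6}$$

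To see why $\nu$ appears, note that to first order MOD alternates between two projections of the error $(\Psi-\Phi)X$. One is $\mathcal P$, whose range has small relative dimension $S/d$. The other projects onto the range of $A\otimes\mathbb I$, which has relative dimension $a$. If the two spaces were in random position, every vector of the small one would make squared cosine about $a$ with the large one, and the rate would be $a$.

The spaces are not in random position. They share the directions that rescale atoms, and rare atoms bring them closer together. The proof shows that these are the only two deviations.

## 4 Main result

**Theorem 2.** Fix $\eta>0$ and $\gamma\in(0,1]$. Consider a sequence of signal models with $K\to\infty$, $d\le K$, $N\ge(1+\eta)K$ and
$$\max\Big\{\mu,\ \|\Phi D_{\sqrt\pi}\|^2,\ \sum_{k\text{ rare}}\pi_k\Big\}\le L^{-3}.\tag{7}$$
With probability tending to one, either some atom does not occur in the batch, or $\Phi$ is a fixed point of both algorithms and the following statements hold.

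**(a) Rates.** With $\tau_*=\max\{\tau,\sqrt a\}$,
$$\rho_{\rm MOD}=a+(1-a)\tau+o(1),\tag{8}$$
$$\rho_{\rm ODL}=\max\Big\{a+2\sqrt a,\ \ \tau_*+\frac a{\tau_*}-a\Big\}+o(1).\tag{9}$$
More precisely, both Jacobians have real eigenvalues. The non-zero eigenvalues of $J_{\rm MOD}$ are at least $a-o(1)$. The smallest and largest eigenvalues of $J_{\rm ODL}$ are $-a-2\sqrt a+o(1)$ and $\tau_*+a/\tau_*-a+o(1)$.

**(b) Thresholds.** We have $\rho_{\rm MOD}<1$ if and only if $\tau<1$. The same is true for ODL if $N\ge(3+2\sqrt2+\eta)K$, whereas $\rho_{\rm ODL}>1$ if $N\le(3+2\sqrt2-\eta)K$. If $\tau=1$, then $\Phi$ lies on a curve of fixed points, all of which represent the batch exactly on the same supports.

**(c) Convergence.** Consider either algorithm and put $\Delta(\Psi)=\|(\Psi-\Phi)D_{\sqrt m}\|_F$. If $\rho<1$ and $\Delta(\Psi_0)\le c\min\{1-\rho,S^{-1/2}\}$, the iterates satisfy
$$\Delta(\Psi_i)\le C\Big(\frac{1+\rho}2\Big)^i\Delta(\Psi_0)\qquad\text{and}\qquad\limsup_{i\to\infty}\Delta(\Psi_i)^{1/i}\le\rho.$$
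If $\rho>1$, there is a neighbourhood of $\Phi$ that the iterates leave for almost every initialisation in it.

Knowing the spectra also allows us to improve the updates. By a *step size* we mean a factor in front of the second term in (1).

**Corollary 3.** On the event of Theorem 2 on which all atoms occur, the following holds.

(a) ODL with step size $1/(1+a)$ has rate below one whenever $\tau<1$. For $\tau\le\sqrt a$ its rate is $2\sqrt a/(1+a)+o(1)$.

(b) If $\tau=o(1)$, an ordinary MOD iteration followed by one with step size $1/(1-a)$ has rate $o(1)$.

(c) ODL also has rate below one whenever $\tau<1$ if the atoms are updated and normalised one after another, each time using the current residual.

We discuss the statement before proving it.

**The cost of a rare atom.** Without rare atoms we have $\tau=o(1)$ by Lemma 4. The rates are then $a$ and $a+2\sqrt a$, however uneven the $\pi_k$ are. In general, (8) says that the spectral gap of MOD factorises as $(1-a)(1-\tau)$. For ODL a rare atom is invisible as long as $\tau\le\sqrt a$. Beyond this value an eigenvalue separates from the bulk, and once it exceeds $a+2\sqrt a$ it determines the rate. Subtracting (8) from (9) gives
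$$\rho_{\rm ODL}-\rho_{\rm MOD}\ge a(1-\tau_*)^2/\tau_*-o(1),$$
so MOD is asymptotically never slower per iteration.

**Two appearances.** Take coefficients $\pm1$ and $L^8\le S=o(\sqrt K)$. Let $K-1$ atoms be equally likely and let the last one have $N\pi_K$ of order one. By (4), with high probability no other atom occurs twice together with the last one. If the last atom occurs $m\ge1$ times, then $\tau=1/m+o(1)$. For $m=1$ we get a curve of exact solutions. For $m\ge2$ we get, for instance, the following limiting rates.

| $N/K$ | MOD, $m=2$ | ODL, $m=2$ | MOD, $m\to\infty$ | ODL, $m\to\infty$ |
|---|---|---|---|---|
| 2 | 0.75 | unstable | 0.5 | unstable |
| 10 | 0.55 | 0.73 | 0.1 | 0.73 |
| 100 | 0.505 | 0.51 | 0.01 | 0.21 |

**Assumptions.** The first two conditions in (7) are those of [20] with higher powers of the logarithm. For a tight frame and uniform supports they allow $S\le d/L^3$. The third condition holds if $N\min_k\pi_k\ge L^7$, and it holds for *every* $\pi$ once $N\ge KL^{10}$. Some condition like $N\ge K$ is necessary, since for $N<K$ there is a $v\neq0$ with $v^*X=0$, and then $(\Phi+zv^*)X=Y$ for all $z$.

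**Initialisation.** The neighbourhood in (c) is much smaller than the region in [20], so the two theorems complement each other. In exchange, the batch is reused, the initialisation may depend on it, and the recovery is exact.

**Comparison to existing results.** We are not aware of an earlier exact rate for either algorithm. On a fixed batch with uniform supports, Agarwal et al., [1], prove exact local recovery for MOD with $\ell_1$-based sparse approximation. They assume $S\lesssim d^{1/6}$ and $N\gtrsim K^2\log K$, and obtain an atom-wise radius of order $S^{-2}$. Gradient-type updates are treated in [2, 8]. For orthogonal dictionaries, Liang et al., [14], obtain contraction by $0.9$ from a linear number of signals, and Ravishankar et al., [17], bound the rate and compute the limit of their bound as $N\to\infty$ in fixed dimension.

The condition $\tau<1$ is the singleton intersection property used by Garfinkle and Hillar, [10], and a related condition for $S=2$ appears in [17]. Local uniqueness for given supports is studied as a rigidity problem in [21].

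Several of the ideas have precedents outside dictionary learning. The constant $3+2\sqrt2$ is known as the stability limit of the Jacobi iteration in linear interference cancellation, [11]. Predicting a local rate from a spectral edge was proposed for matrix completion in [23]. The transition at $\tau=\sqrt a$ is of the type discovered in [3], and we locate the outlier by a resolvent equation as in [5]. Isotropic laws for fixed test vectors are developed in [6].

**Proof of Theorem 2.** It suffices to argue along subsequences, so we assume that $a$ converges. We apply Lemmas 4–6, with a diagonal argument over a dense set of functions $f$. This gives events of probability tending to one on which, if all atoms occur, the conclusions of these lemmas hold with deterministic error terms.

Take any sequence of such batches and pass to a subsequence along which $\tau$ converges too. In the proof of (a), the letters $a$ and $\tau$ denote the limits, with $a/\tau_*=0$ if $a=0$.

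Write $\mathcal K=\mathcal A_{\mathrm f}\mathcal A_{\mathrm f}^*$. The lemmas give, for every continuous $f$,
$$\operatorname{spec}(A_{\mathrm f}^*A_{\mathrm f})\subseteq[\lambda_--o(1),\lambda_++o(1)],\qquad\mathcal Wf(\mathcal K)\mathcal W=\Big(\int f\,d\nu\Big)\mathcal W+o(1),\tag{10}$$
$$\mathcal A_{\mathrm r}^*\mathcal A_{\mathrm r}=\mathbb I+o(1),\qquad\|\mathcal P\mathcal A_{\mathrm r}\|^2=\tau+o(1).\tag{11}$$
Since $\mathcal A_{\mathrm f}$ is a restriction of $A_{\mathrm f}\otimes\mathbb I$, its squared singular values lie in the interval in (10). Hence $f$ only needs to be continuous near $\{0\}\cup[\lambda_-,\lambda_+]$.

Let $\mathcal H,\mathcal H_{\mathrm f},\mathcal H_{\mathrm r}$ project onto the ranges of $\mathcal A,\mathcal A_{\mathrm f},\mathcal A_{\mathrm r}$. Taking $f=0$ near $0$ and $f=1$ near $[\lambda_-,\lambda_+]$ gives
$$\mathcal W\mathcal H_{\mathrm f}\mathcal W=a\mathcal W+o(1).\tag{12}$$

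We first check that $A$ is well conditioned. By (10) and Lemma 5 we have $\|A\|\le4$. By (10)–(12),
$$\|\mathcal Aw\|\ge\|(\mathbb I-\mathcal H_{\mathrm f})\mathcal A_{\mathrm r}w_{\mathrm r}\|\ge c\|w_{\mathrm r}\|,\qquad c\|w_{\mathrm f}\|\le\|\mathcal A_{\mathrm f}w_{\mathrm f}\|\le\|\mathcal Aw\|+2\|w_{\mathrm r}\|.$$
So $\|\mathcal Aw\|\ge c\|w\|$. Note also that
$$S=\operatorname{tr}(\Phi D_\pi\Phi^*)\le dL^{-3},\tag{13}$$
so $d\to\infty$. For a unit vector $v\in\mathbb R^K$, choose a unit vector $z$ with $\sum_kv_k^2\langle\phi_k,z\rangle^2\le1/d$. Then $v\otimes z$ is within $d^{-1/2}$ of $\mathcal E$, and $\|Av\|\ge c-o(1)$ follows. Lemma 7 therefore applies and gives
$$J_{\rm ODL}=\mathbb I-\mathcal G,\qquad J_{\rm MOD}=\mathbb I-\Pi(B^{-1}A^*\otimes\mathbb I)\mathcal Q\mathcal A.\tag{14}$$

**ODL.** We have to show that the extreme eigenvalues of $\mathcal G$ tend to $\lambda_+$ and $(1-\tau_*)(1-a/\tau_*)$.

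First, $\lambda_{\max}(\mathcal G)\ge\lambda_+-o(1)$ and $\lambda_{\min}(\mathcal G)\le\lambda_-+o(1)$. If $a=0$, this follows from Lemma 4(b) by testing with a vector supported on one frequent atom. If $a>0$, take a small interval around $\lambda_+$ or $\lambda_-$. By Lemma 6, the corresponding spectral subspace of $A_{\mathrm f}^*A_{\mathrm f}\otimes\mathbb I$ has dimension of order $Nd$. The conditions $w\in\mathcal E$ and $\mathcal P\mathcal Aw=0$ amount to at most $K+NS$ linear constraints, which is $o(Nd)$ by (13). So this subspace contains a unit vector $w\in\mathcal E$ with $\langle w,\mathcal Gw\rangle=\|\mathcal Aw\|^2$, and this number lies in the interval.

Next fix $\lambda>\lambda_+$. By (6), (10) and (11),
$$\mathcal A_{\mathrm r}^*(\lambda-\mathcal K)^{-1}\mathcal A_{\mathrm r}=g(\lambda)\mathbb I+o(1)\prec\mathbb I.$$
This means that $\mathcal A\mathcal A^*=\mathcal K+\mathcal A_{\mathrm r}\mathcal A_{\mathrm r}^*\prec\lambda\mathbb I$. Hence $\lambda_{\max}(\mathcal G)\to\lambda_+$.

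Finally fix $q\in(\sqrt a,1)$ and let $\lambda=(1-q)(1-a/q)\in(0,\lambda_-)$. We have $\mathcal G\succeq\lambda\mathbb I$ if and only if
$$\|\mathcal A_{\mathrm f}w_{\mathrm f}+v\|^2-\lambda\|w_{\mathrm f}\|^2\ge\lambda\|w_{\mathrm r}\|^2,\qquad v:=\mathcal A_{\mathrm r}w_{\mathrm r}-u,\tag{15}$$
for all $w\in\mathcal E$ and all $u$ in the range of $\mathcal P$. By (10) the left side is strictly convex in $w_{\mathrm f}$. Since $v$ lies in the range of $\mathcal W$, its minimum over $w_{\mathrm f}$ is
$$\langle v,\lambda(\lambda-\mathcal K)^{-1}v\rangle=\Big(\frac\lambda{1-q}+o(1)\Big)\|v\|^2.$$
For given $w_{\mathrm r}$, the smallest value of $\|v\|^2$ is $\|\mathcal Q\mathcal A_{\mathrm r}w_{\mathrm r}\|^2$. By (11) this is at least $(1-\tau-o(1))\|w_{\mathrm r}\|^2$, and if $\tau>0$ the bound is asymptotically attained. So (15) eventually holds if $q>\tau$ and eventually fails if $q<\tau$.

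As $q$ runs from $\sqrt a$ to $1$, the number $\lambda$ decreases continuously from $\lambda_-$ to $0$. Together with $0\le\lambda_{\min}(\mathcal G)\le\lambda_-+o(1)$, this gives $\lambda_{\min}(\mathcal G)\to(1-\tau_*)(1-a/\tau_*)$.

**MOD.** Let $\mathcal C$ be the span of the vectors $Ae_l\otimes\phi_l$, which correspond to rescaling the atoms. It is contained in the range of $\mathcal P$. Let $\mathcal V$ be the orthogonal complement of $\mathcal C$ in the range of $A\otimes\mathbb I$. We denote the two projections by $P_{\mathcal C}$ and $P_{\mathcal V}$.

The map $\mathcal U=P_{\mathcal V}\mathcal A$ is a bijection from $\mathcal E$ to $\mathcal V$. Since $\|\mathcal Uw\|=\min_{w'\perp\mathcal E}\|(A\otimes\mathbb I)(w+w')\|$, it satisfies
$$c\|w\|\le\|\mathcal Uw\|\le\|\mathcal Aw\|\le4\|w\|.\tag{16}$$
We have $P_{\mathcal V}(A\otimes\mathbb I)\Pi=P_{\mathcal V}(A\otimes\mathbb I)$ and $AB^{-1}A^*\otimes\mathbb I=P_{\mathcal V}+P_{\mathcal C}$. So (14) yields
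$$\mathcal UJ_{\rm MOD}=P_{\mathcal V}\mathcal P\mathcal A=P_{\mathcal V}\mathcal P\,\mathcal U.$$
Thus $J_{\rm MOD}$ is self-adjoint and positive semidefinite with respect to the norm $\|\mathcal Uw\|$, and
$$\rho_{\rm MOD}=\|\mathcal PP_{\mathcal V}\mathcal P\|=1-\min_{w\ne0}\frac{\|\mathcal Q\mathcal Aw\|^2}{\|\mathcal Uw\|^2}\le\|\mathcal P\mathcal H\mathcal P\|,\tag{17}$$
where the last step uses $\|\mathcal Uw\|\le\|\mathcal Aw\|$.

For $u$ in the range of $\mathcal W$, (12) gives
$$\|(\mathbb I-\mathcal H)u\|^2=\min_{w_{\mathrm r}}\|(\mathbb I-\mathcal H_{\mathrm f})(u-\mathcal A_{\mathrm r}w_{\mathrm r})\|^2=(1-a+o(1))\,\|(\mathbb I-\mathcal H_{\mathrm r})u\|^2.$$
Consequently
$$\mathcal P\mathcal H\mathcal P=a\mathcal P+(1-a)\mathcal P\mathcal H_{\mathrm r}\mathcal P+o(1).\tag{18}$$
With (11) and (17), this proves the upper bound in (8).

The non-zero eigenvalues of $J_{\rm MOD}$ are those of $\mathcal PP_{\mathcal V}\mathcal P$. This operator is supported on the orthogonal complement of $\mathcal C$ in the range of $\mathcal P$, which has dimension $NS-K>0$. For every $u$ we have
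$$\|P_{\mathcal V}u\|^2\ge\|\mathcal Hu\|^2-\|P_{\mathcal C}u\|^2.\tag{19}$$
By (18), all eigenvalues on this complement are therefore at least $a-o(1)$. This also proves (8) if $\tau=0$.

Now let $\tau>0$. Frequent atoms have $\tau_l=o(1)$, so Lemma 4 provides a rare atom $k$ and a unit vector $z\perp\phi_k$ for which $u=\mathcal P(Ae_k\otimes z)$ has $\|u\|^2=\tau+o(1)$. We have $\|\mathcal H_{\mathrm r}u\|\ge\langle u,Ae_k\otimes z\rangle=\|u\|^2$. Since $A$ is well conditioned, (2) gives
$$\|P_{\mathcal C}u\|^2\le C\sum_l\langle u,Ae_l\otimes\phi_l\rangle^2=C\sum_{l\ne k}B_{kl}^2\langle z,\phi_l\rangle^2\le C\max_{l\ne k}B_{kl}^2+C\mu.$$
The right side is $o(1)$. For rare $l$ this follows from Lemma 5, and for frequent $l$ the Cauchy–Schwarz inequality gives $B_{kl}^2\le\tau_l$. Inserting $u$ into (18) and (19) proves the lower bound in (8), and completes (a).

**Thresholds.** From here on $\tau$ again denotes its actual value for the batch. By (14) and (17), $\rho_{\rm MOD}<1$ means $\mathcal G\succ0$, and $\rho_{\rm ODL}<1$ means $0\prec\mathcal G\prec2\mathbb I$. Moreover, $\lambda_+=2$ exactly when $1/a=3+2\sqrt2$. It remains to decide when $\mathcal G$ is injective.

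Let $\tau<1$ and $\mathcal Q\mathcal Aw=0$. Then $\mathcal A_{\mathrm f}w_{\mathrm f}=\mathcal Aw-\mathcal A_{\mathrm r}w_{\mathrm r}$ lies in the ranges of both $\mathcal W$ and $\mathcal H_{\mathrm f}$. By (12) it vanishes, so $w_{\mathrm f}=0$. Lemma 5 then gives $w_{\mathrm r}=0$.

If $\tau=1$, there are $j\ne k$ such that every support containing $k$ contains $j$. Then $e_k\otimes\Pi_k\phi_j$ lies in the kernel of $\mathcal G$. Replacing $\phi_k$ by the normalisation of $\phi_k+t\phi_j$ does not change the span of any $\Phi_{I_n}$. For small $t$ the supports are still recovered by Lemma 7, so the residual is zero and we have a fixed point. This proves (b).

**Convergence.** Use the norm $\|w\|$ for ODL and $\|\mathcal Uw\|$ for MOD. In this norm $J$ is self-adjoint, and near $\Phi$ the norm is comparable to $\Delta$ by (16). By Lemma 7, one iteration multiplies it by at most $\rho+C\|w\|$. The two bounds in (c) follow by induction.

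If $\rho>1$, split vectors as $v=v_++v_-$, where $v_+$ belongs to the eigenvalues of modulus greater than one. Let $1+3\epsilon$ be the smallest such modulus. Choose a ball around $0$ on which $F-J$ is $\epsilon/2$-Lipschitz. Suppose two points of the ball have a difference $v$ with $\|v_-\|\le\|v_+\|$. Then the difference $v'$ of their images satisfies
$$\|v'_+\|\ge(1+2\epsilon)\|v_+\|,\qquad\|v'_-\|\le(1+\epsilon)\|v_+\|.$$
So two distinct trajectories whose initial difference has $v_-=0$ cannot both stay in the ball. By Fubini's theorem, the initialisations that stay form a null set. ∎

**Proof of Corollary 3.** A step size $h$ turns the Jacobian into $\mathbb I-h(\mathbb I-J)$. Part (a) follows because $\lambda_\pm/(1+a)=1\pm2\sqrt a/(1+a)$.

In (b) the Jacobian of the double step is $J_{\rm MOD}(J_{\rm MOD}-a\mathbb I)/(1-a)$, and every eigenvalue of $J_{\rm MOD}$ is $0$ or $a+o(1)$.

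For (c) we use the classical energy argument for Gauss–Seidel iterations. Write $\mathcal A^*\mathcal A=\mathbb I+\mathcal L+\mathcal L^*$ with $\mathcal L$ strictly lower block triangular. To first order, a sweep adds to $w$ the vector $v$ with $v_k=-(\mathcal Gw)_k-\sum_{l<k}B_{kl}\Pi_kv_l$, that is, $(\mathbb I+\mathcal L)v=-\mathcal Gw$. Hence
$$\langle w+v,\mathcal G(w+v)\rangle=\langle w,\mathcal Gw\rangle-\|v\|^2-\|\mathcal P\mathcal Av\|^2.$$
If $\mathcal G\succ0$, the Jacobian is therefore a strict contraction in the norm defined by $\mathcal G$. ∎

## 5 Discussion

Close to the generating dictionary, the rarity of an atom matters only through how often it appears with the same partner. MOD pays for this gradually. ODL has a larger baseline rate, which hides rare atoms up to a critical level and makes the undamped simultaneous update unstable for fewer than about $5.83K$ signals.

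The result has three limitations. It is asymptotic, and we have not quantified the $o(1)$ terms. The powers of the logarithm in (7) are not optimised. Finally, it says nothing about initialisations far from $\Phi$. It would be interesting to know how often an atom has to appear in order to survive the first iterations from the large region of [20].

## Appendix A. Proofs of the four lemmas

We work under the assumptions of Theorem 2. In addition we may assume that
$$\#\{\text{rare atoms}\}\le NL^{-2}\qquad\text{and}\qquad\sum_k(1-\pi_k)^N\le L.\tag{20}$$
Indeed, if either bound fails, then all atoms occur with probability at most $1/L$. For the first bound this is Markov's inequality, as the expected total number of occurrences of rare atoms is at most $NL^{-3}$. For the second it is Chebyshev's inequality, as the events $\{N_k=0\}$ are negatively correlated by (4).

**Lemma 4.** With probability tending to one, either some atom does not occur or the following holds, uniformly in the indices.

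(a) Every union $T$ of two supports satisfies $\|\Phi_T^*\Phi_T-\mathbb I\|\le\vartheta:=L^{-3/4}$. Further, $\|\Phi^*y_n-x_n\|_\infty=o(1)$.

(b) For all $n$ and all frequent $k$,
$$s_{nk}\le\omega:=CL^{-7},\qquad\sum_{l\text{ frequent}}s_{nl}=a+o(1),\qquad\Big\|\sum_ns_{nk}\Pi_kW_n\Pi_k\Big\|\le CL^{-3}.$$

(c) For all $k$ we have $\|\sum_ns_{nk}\Pi_kP_n\Pi_k\|=\tau_k+o(1)$. In particular $\tau_k=o(1)$ for frequent $k$.

*Proof.* (a) The event $\|\Phi_T^*\Phi_T-\mathbb I\|>\vartheta$ is increasing in $T$. By Theorem 8 we may, at the cost of a factor $4$, replace the two supports by Poisson samples. Their union is dominated by a Poisson sample with probabilities $2p_k\le3\pi_k$. Theorem 8 bounds the resulting probability by $CK\exp(-cL^{3/2})$, which allows a union bound over all pairs.

If every atom $j$ occurs, it follows that $\sum_{k\in I_n\setminus\{j\}}\langle\phi_j,\phi_k\rangle^2\le\vartheta^2$ for all $j,n$. Hoeffding's inequality for the signs then gives $\max_n\|\Phi^*y_n-x_n\|_\infty\le3\vartheta\sqrt L$ with probability tending to one.

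(b) Let $\beta=\mathbb Ec_k^2\ge\gamma^2$. By Chernoff's inequality, $m_k=(1+O(1/L))N\pi_k\beta$ for all frequent $k$. This proves the first bound.

For the second, consider $\sum_{l\text{ frequent}}x_{ln}^2/(N\pi_l\beta)$. Its mean is $a+o(1)$ by (20), and its terms are at most $CL^{-7}$. By negative association, its moment generating function is bounded by the one for independent terms. So it deviates from its mean by more than $1/L$ with probability at most $2\exp(-cL^5)$.

For the third bound, define the independent positive semidefinite matrices
$$V_n=\mathbf 1\{k\in I_n,\ \|\Phi_{I_n}\|^2\le2\}\Big(2\Phi_{I_n\setminus\{k\}}\Phi_{I_n\setminus\{k\}}^*+\mathbf 1\{I_n\text{ contains a rare atom}\}\,\mathbb I\Big).$$
They satisfy $\|V_n\|\le5$, and $\|\mathbb EV_n\|\le3\pi_kL^{-3}$ by (4) and (7). Theorem 9 gives $\|\sum_nV_n\|\le CN\pi_kL^{-3}$ except with probability $d\exp(-cL^4)$. On the event in (a) we have $P_n\preceq2\Phi_{I_n}\Phi_{I_n}^*$. Hence $s_{nk}\Pi_kW_n\Pi_k\preceq\Pi_kV_n\Pi_k/m_k$, and the bound follows.

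(c) For $k\in I_n$ write $T_n=I_n\setminus\{k\}$. Then $\Pi_kP_n\Pi_k=P_n-\phi_k\phi_k^*$ is within $\vartheta$ of $\Phi_{T_n}\Phi_{T_n}^*$. The norm of $\sum_ns_{nk}\Phi_{T_n}\Phi_{T_n}^*$ equals the norm of the Gram matrix with blocks $\sqrt{s_{nk}s_{n'k}}\,\Phi_{T_n}^*\Phi_{T_{n'}}$.

Replacing $\Phi$ by the $K\times K$ identity changes each block by at most $\vartheta\sqrt{s_{nk}s_{n'k}}$, and hence the whole matrix by at most $\vartheta$. For the identity, the sum is a diagonal matrix of norm $\tau_k$. The last claim follows from (b) and $P_n\preceq W_n$. ∎

The next lemma shows that rare atoms hardly interact with each other. Here $|A_{\mathrm r}|$ denotes the entrywise absolute value.

**Lemma 5.** With probability tending to one, either some atom does not occur or the following holds. We have $\||A_{\mathrm r}|^*|A_{\mathrm r}|-\mathbb I\|=o(1)$, the estimates (11) are valid, and $\mathcal Q\mathcal A_{\mathrm r}$ is injective if $\tau<1$.

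*Proof.* Put $h=L/\sqrt{\log L}$ and $\epsilon=(\log L)^{-1/4}$. Call a rare atom *scarce* if $N_k\le h$. We claim that the following hold with probability tending to one.

1. No signal contains two scarce atoms.
2. No rare atom $l$ occurs in two signals that each contain a scarce atom other than $l$.
3. Let $k$ be rare, and let $T$ be either the set of all other rare atoms or a singleton $\{j\}$ with $j\neq k$. Then $\sum_{n:\,k\in I_n}|I_n\cap T|\le\epsilon\max\{N_k,h\}$.

Let $\xi=1/\log L$ and $q_k=\xi^{-h}e^{-(1-\xi)(N-2)\pi_k}$. Apply Markov's inequality to $\xi$ raised to the number of occurrences. It shows that atom $k$ occurs at most $h$ times among $N-2$ given signals with probability at most $q_k$. By (4), two distinct atoms $k,l$ both do so with probability at most $q_kq_l$. Rare atoms satisfy $e^{-(N-2)\pi_k}\le2(1-\pi_k)^N$, so Hölder's inequality and (20) give
$$Q:=\sum_{k\text{ rare}}q_k\le\xi^{-h}K^\xi\cdot2L=N^{o(1)}.$$

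To count violations of 1 and 2, we use (4) for the one or two signals involved and the bounds above for the remaining signals. The expected numbers of violations are at most
$$N(L^7/N)^2Q^2\qquad\text{and}\qquad N^2K(L^7/N)^4(Q^2+Q).$$
Both are at most $N^{-1+o(1)}$.

For 3, note that $\sum_{j\in T}\pi_j\le L^{-3}$ in both cases, because $\pi_j\le\|\Phi D_{\sqrt\pi}\|^2$. Expanding the product and using (4) gives
$$\mathbb E\big[(1+L^3)^{|I\cap T|}\,\big|\,k\in I\big]\le\prod_{j\in T}(1+L^3\pi_j)\le e.$$
Condition on the set of signals containing $k$. By Markov's inequality, 3 fails with probability at most
$$\exp\big(\max\{N_k,h\}(1-3\epsilon\log L)\big)\le\exp\big(-L(\log L)^{1/4}\big).$$
A union bound proves the claim.

Let $N_{kl}$ be the number of signals containing both $k$ and $l$. The matrix $|A_{\mathrm r}|^*|A_{\mathrm r}|-\mathbb I$ has zero diagonal and off-diagonal entries at most $\gamma^{-2}N_{kl}/\sqrt{N_kN_l}$. We split it according to scarce and non-scarce atoms.

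- The scarce block vanishes by 1.
- The non-scarce block has norm at most $\gamma^{-2}\epsilon$, by 3 and the Schur test with weights $\sqrt{N_k}$.
- In the mixed block, 1 and 2 give $\sum_{k\text{ scarce}}N_{kl}\le1$ for each non-scarce $l$. So the rows indexed by scarce atoms have disjoint supports. By 3, their squared norms are at most $\gamma^{-4}\epsilon h/h$.

This proves the first statement. The off-diagonal blocks of $\mathcal A_{\mathrm r}^*\mathcal A_{\mathrm r}$ and $\mathcal A_{\mathrm r}^*\mathcal P\mathcal A_{\mathrm r}$ are bounded in norm by the corresponding entries of $|A_{\mathrm r}|^*|A_{\mathrm r}|$. Their diagonal blocks are the identity and the matrices in Lemma 4(c), respectively. This gives (11).

Finally let $\tau<1$ and $\mathcal Q\mathcal A_{\mathrm r}w=0$. By Lemma 4(a), a vector in the spans of several $\Phi_{I_n}$ has the same coefficients in all of them. It is therefore spanned by their common atoms.

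Let $k$ be rare but not scarce. By 3, it is the only rare atom in at least $(1-\epsilon)N_k$ signals, and no other atom lies in all of these. For each of them $w_k$ lies in the span of $\Phi_{I_n}$. So $w_k$ is a multiple of $\phi_k$, which means $w_k=0$.

By 1, for scarce $k$ it now follows that $w_k$ lies in the span of $\Phi_{I_n}$ for every $n$ with $k\in I_n$. Since $\tau<1$, again $w_k=0$. ∎

We come to the central estimate. It uses only the randomness of the signs, which is why $\mathcal W$ may depend on the supports.

**Lemma 6.** Assume that $K/N\to a$, and fix supports and magnitudes satisfying Lemma 4(b). Then (10) holds in probability over the signs, for each continuous $f$. Moreover, the empirical spectral distribution of $A_{\mathrm f}A_{\mathrm f}^*$ tends to $\nu$ in probability.

*Proof.* Let $\Lambda=L^{3/2}$. The indices $u,v,l$ run over the disjoint union of the signals $n$ and the frequent atoms $k$. We put $s_{kn}=s_{nk}$, and $s_{uv}=0$ for two indices of the same kind. All row sums of $(s_{uv})$ are at most one.

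**Step 1: the edges.** Apply Theorem 10 to
$$\begin{pmatrix}-\mathbb I&A_{\mathrm f}\\A_{\mathrm f}^*&\mathbb I\end{pmatrix}.$$
By a Schur complement, the positive spectrum of this matrix consists of the numbers $\sqrt{1+x}$ with $x\in\operatorname{spec}(A_{\mathrm f}^*A_{\mathrm f})$. The same holds for its free model.

As in [4], realise the semicircular variables as $\ell_{nk}+\ell_{nk}^*$, where the $\ell_{nk}$ are isometries with orthogonal ranges. The free model of $A_{\mathrm f}$ is then $U_1+U_2$, where
$$U_1=\sum_{n,k}\sqrt{s_{nk}}\,e_ne_k^*\otimes\ell_{nk},\qquad U_2=\sum_{n,k}\sqrt{s_{nk}}\,e_ne_k^*\otimes\ell_{nk}^*.$$
We have $U_1^*U_1=\mathbb I$ and $\|U_2U_2^*\|=\max_n\sum_ks_{nk}=a+o(1)$. So the singular values of the free model lie within $\sqrt a+o(1)$ of one. The error in Theorem 10 is $O(L^{-1/6})$. This proves the first part of (10), and in particular $\|A_{\mathrm f}\|\le2$, except with probability $4Ne^{-\Lambda}$.

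**Step 2: the scalar resolvent.** Fix $t\in(0,1/2]$ and set
$$T=\begin{pmatrix}\mathbb I&tA_{\mathrm f}\\-tA_{\mathrm f}^*&\mathbb I\end{pmatrix},\qquad G=T^{-1}.$$
As $T-\mathbb I$ is skew-symmetric, $T$ and all its compressions have inverses of norm at most one. Transposing $T$ or $G$ only changes the sign of the two off-diagonal blocks.

Let $G^{(u)}$ be the inverse of $T$ with row and column $u$ deleted, and let $b$ be column $u$ of $T$ without its diagonal entry. For $l,v\ne u$, block inversion gives
$$G_{uu}=\frac1{1+b^*G^{(u)}b}\in\Big[\frac45,1\Big],\qquad G_{uv}=G_{uu}\sum_lb_lG^{(u)}_{lv},\qquad G_{lv}=G^{(u)}_{lv}+\frac{G_{lu}G_{uv}}{G_{uu}}.\tag{21}$$
The entries $b_l=\pm t\sqrt{s_{ul}}$ have independent signs, which are independent of $G^{(u)}$. The matrix $(\sqrt{s_{ul}s_{uv}}\,G^{(u)}_{lv})_{l,v}$ has Frobenius norm at most $\sqrt\omega$. By the inequalities of Hoeffding and Hanson–Wright, [18], there is therefore an event $\Omega$ with $\mathbb P(\Omega^c)\le CN^2e^{-\Lambda}$ on which $\|A_{\mathrm f}\|\le2$ and, for all $u\ne v$,
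$$G_{uv}^2\le\Lambda\sum_ls_{ul}\big(G^{(u)}_{lv}\big)^2\le\Lambda\omega,\qquad\Big|b^*G^{(u)}b-t^2\sum_ls_{ul}G^{(u)}_{ll}\Big|\le C\Lambda\sqrt\omega.\tag{22}$$

We work on $\Omega$ until the end of Step 3. By (21) and (22) we have $(G^{(u)}_{lv})^2\le2G_{lv}^2+C\Lambda\omega G_{uv}^2$. Insert this into (22). Since $\Lambda^2\omega\to0$, the second term can be absorbed, which gives
$$G_{uv}^2\le3\Lambda\sum_ls_{ul}G_{lv}^2\qquad(u\ne v).\tag{23}$$

Similarly, (21) and (22) give $G_{uu}=(1+t^2\sum_ls_{ul}G_{ll})^{-1}+o(1)$. Let
$$\alpha=\int\frac{d\nu(x)}{1+t^2x},\qquad\alpha'=\frac1{1+t^2\alpha}.$$
Equation (5) at $\lambda=-t^{-2}$ says that $\alpha=(1+t^2a\alpha')^{-1}$. Hence the largest of the deviations $|G_{nn}-\alpha|$ and $|G_{kk}-\alpha'|$ is at most $t^2$ times itself plus $o(1)$. We conclude that
$$\max_n|G_{nn}-\alpha|=o(1).\tag{24}$$

**Step 3: removing the rescaling directions.** Write $\mathbf T=T\otimes\mathbb I_d$ and $\mathbf G=G\otimes\mathbb I_d$, and let $\iota_v$ embed $\mathbb R^d$ as the block with index $v$. We extend the notation by $W_k=0$ for atoms and $\Pi_n=\mathbb I$ for signals.

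Let $\Xi$ be the isometry $e_k\mapsto e_k\otimes\phi_k$. Compress $\mathbf T$ to the orthogonal complement of the range of $\Xi$, and let $\mathcal R$ be the inverse of this compression, extended by zero. Then $\|\mathcal R\|\le1$, and the block of $\mathcal R$ belonging to the signals is $(\mathbb I+t^2\mathcal K)^{-1}$. Block inversion gives
$$\mathcal R=\mathbf G-\mathbf G\,\Xi\,\Gamma\,\Xi^*\mathbf G,\qquad\Gamma=\Xi^*(\mathbf T-\mathbf T\mathcal R\mathbf T)\Xi,\qquad\|\Gamma\|\le6.\tag{25}$$

The matrix $E_v=\Xi^*\mathbf G\iota_v$ has rows $G_{kv}\phi_k^*$. If $v$ is an atom, multiplication by $\Pi_v$ annihilates the row $k=v$. So (2) and (22) give, for every $v$,
$$\|E_v\Pi_v\|^2\le\Lambda\omega+\mu\le2L^{-3}.\tag{26}$$
Since $\iota_n^*\mathbf G\Xi=-E_n^*$, it follows from (24)–(26) that
$$\iota_n^*\mathcal R\iota_n=\alpha\mathbb I+o(1).\tag{27}$$

We also need to control a whole block column of $\mathcal W\mathcal R$. Whenever $s_{nk}\ne0$ we have $W_n\phi_k=\phi_k$. So Lemma 4(b) gives $\sum_ns_{nk}W_n\preceq\phi_k\phi_k^*+CL^{-3}\mathbb I$. Combining this with (23), we get
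$$\sum_{n\ne v}G_{nv}^2W_n\preceq3\Lambda\sum_kG_{kv}^2\sum_ns_{nk}W_n\preceq3\Lambda\big(E_v^*E_v+CL^{-3}\mathbb I\big).$$
By (25) and $\mathcal R\iota_v=\mathcal R\iota_v\Pi_v$,
$$\mathcal W\mathcal R\iota_v=G_{vv}\iota_vW_v+\sum_{n\ne v}G_{nv}\iota_nW_n\Pi_v-\mathcal W\mathbf G\,\Xi\,\Gamma E_v\Pi_v.$$
By (26) and the previous inequality, the last two terms have squared norm at most $C\Lambda L^{-3}$. Therefore
$$\Theta_v:=(\mathcal W\mathcal R\iota_v)^*(\mathcal W\mathcal R\iota_v)\preceq2W_v+CL^{-3/2}\mathbb I.\tag{28}$$
Outside $\Omega$ we still have $\Theta_v\preceq\mathbb I$. Note also that $\mathcal W\mathcal R^*\iota_v=\pm\mathcal W\mathcal R\iota_v$.

**Step 4: concentration.** Consider the symmetric matrix
$$\mathcal F=\mathcal W\mathcal R\mathcal W=\mathcal W(\mathbb I+t^2\mathcal K)^{-1}\mathcal W.$$
Flipping all signs of signal $n$ changes the sign of the off-diagonal blocks in row and column $n$. So $\mathbb E\mathcal F$ is block diagonal, and (27) gives $\mathbb E\mathcal F=\alpha\mathcal W+o(1)$.

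Let a superscript $e=(n,k)$ indicate that the single sign of $A_{nk}$ has been flipped. The resolvent identity gives
$$\mathcal F-\mathcal F^e=-2tA_{nk}\,\mathcal W\mathcal R\,(\iota_n\Pi_k\iota_k^*-\iota_k\Pi_k\iota_n^*)\,\mathcal R^e\mathcal W.$$
Multiply this by its transpose, use $(V-V')(V-V')^*\preceq2VV^*+2V'V'^*$, and sum over $e$. We obtain
$$\sum_e(\mathcal F-\mathcal F^e)^2\preceq2\,\mathcal W\mathcal R\,\mathcal D\,\mathcal R^*\mathcal W,$$
where $\mathcal D$ is block diagonal with blocks
$$\mathcal D_n=\sum_ks_{nk}\Pi_k\Theta_k^{(n,k)}\Pi_k,\qquad\mathcal D_k=\sum_ns_{nk}\Pi_k\Theta_n^{(n,k)}\Pi_k.$$

We always have $\|\mathcal D\|\le1$. Except with probability $CN^4e^{-\Lambda}$, all configurations obtained by a single flip lie in $\Omega$. In that case (28), $W_k=0$ and Lemma 4(b) give $\|\mathcal D\|\le CL^{-3/2}$. Now apply Theorem 11 with $p=\lceil L\rceil$. The dimension is $Nd\le N^2$, so
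$$\mathbb E\|\mathcal F-\mathbb E\mathcal F\|\le C\sqrt L\,\Big((CL^{-3/2})^p+CN^4e^{-\Lambda}\Big)^{1/(2p)}\le CL^{-1/4}.$$

**Step 5: general functions.** We have proved the second part of (10) for $f(x)=(1+t^2x)^{-1}$. For the same functions, (24) gives $N^{-1}\operatorname{tr}f(A_{\mathrm f}A_{\mathrm f}^*)\to\int f\,d\nu$. These functions span a dense subspace of $C[0,4]$, because a signed measure annihilating all of them has vanishing moments, as one sees by expanding in $t$. Uniform approximation completes the proof. ∎

The last lemma is deterministic.

**Lemma 7.** Assume that Lemma 4(a) holds and that the singular values of $A$ lie in $[c_0,4]$, where $c_0>0$ depends only on $\gamma,\eta$. For $\|w\|\le c/\sqrt S$, thresholding recovers all supports and no coefficient vector is set to zero. On this ball $F$ is smooth and $\|F(w)-Jw\|\le C\|w\|^2$, with $J$ as in (14).

*Proof.* Let $\delta=\|w\|$ and $Z=(z_1,\dots,z_K)$. Since $m_k\ge\gamma^2$, we have $\|Z\|_F\le\delta/\gamma$. Also $\|y_n\|\le\sqrt{2S}$. For small $c$, the normalised dictionary therefore satisfies $\|\Psi^*y_n-x_n\|_\infty<\gamma/2$ and $\|\Psi_{I_n}^\dagger\|<\sqrt2$. This proves the first statement.

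For fixed supports, rescaling the columns of $\Psi$ rescales the columns of $U$ in the same way. So we may compute with $\Psi=\Phi+Z$. On $I_n$ we have $\hat x_n=x_n-\Psi_{I_n}^\dagger Zx_n$, and the residual is
$$y_n-\Psi\hat x_n=-(\mathbb I-\Psi_{I_n}\Psi_{I_n}^\dagger)Zx_n.$$
Here $Zx_n=(\mathcal Aw)_n$, so $\|ZX\|_F\le4\delta$. Further, $\|\Psi_{I_n}\Psi_{I_n}^\dagger-P_n\|\le C\delta$. Hence the columns of $R=Y-\Psi\hat X$ form the vector $-\mathcal Q\mathcal Aw$, up to an error of norm $C\delta^2$. Moreover, $\hat A=\hat X^*D_m^{-1/2}$ satisfies $\|\hat A-A\|\le C\delta$.

By (1),
$$W':=(U-\Phi)D_{\sqrt m}=ZD_{\sqrt m}+R\hat A\hat B^{-1},$$
where $\hat B=\hat A^*\hat A$ for MOD and $\hat B=\operatorname{diag}(\hat A^*\hat A)$ for ODL. The matrix $\hat A\hat B^{-1}$ is within $C\delta$ of $AB^{-1}$ and $A$, respectively. Finally, in terms of the columns $w'_k$ of $W'$, the new coordinates are
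$$F(w)_k=\frac{\Pi_kw'_k}{1+\langle\phi_k,w'_k\rangle/\sqrt{m_k}}.$$
The denominators are $1+O(\delta)$, and all expressions are rational in $w$. This proves the claim. ∎

## Appendix B. Technical results

**Theorem 8 ([19, Theorem 3, Lemma 7 and Remark 8]).** An increasing event is at most twice as likely for a rejective sample as for the Poisson sample with the same parameters. Let $T$ be a Poisson sample with parameters $p'_k$ whose sum is an integer, and put $b=\|\Phi D_{\sqrt{p'}}\|^2$. Then for $\vartheta\ge2e^2b$,
$$\mathbb P\big(\|\Phi_T^*\Phi_T-\mathbb I\|\ge\vartheta\big)\le216K\exp\Big(-\min\Big\{\frac{\vartheta^2}{4e^2b},\frac\vartheta{2\mu}\Big\}\Big).$$

**Theorem 9 (Matrix Chernoff inequality, [22]).** Let $V_n$ be independent positive semidefinite $d\times d$ matrices with $\|V_n\|\le r$ and $\|\sum_n\mathbb EV_n\|\le b$. Then for $x\ge eb$,
$$\mathbb P\Big(\Big\|\sum_nV_n\Big\|\ge x\Big)\le d\,(eb/x)^{x/r}.$$

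**Theorem 10 (Special case of [7, Section 2.3.2]).** Let
$$H=H_0+\sum_{u<v}\sigma_{uv}\sqrt{s_{uv}}\,(e_ue_v^*+e_ve_u^*)$$
be a symmetric $D\times D$ matrix, where $H_0$ is deterministic and the $\sigma_{uv}$ are independent uniform signs. Assume that $s_{uv}=s_{vu}\le\omega$ and $\sum_vs_{uv}\le1$. Let $H_{\rm free}$ be obtained by replacing the signs with free standard semicircular variables. For $\Lambda\ge1$, with probability at least $1-2De^{-\Lambda}$, every eigenvalue of $H$ lies within
$$C\big(\omega^{1/4}(\log D)^{3/4}+\omega^{1/6}\Lambda^{2/3}+\omega^{1/2}\Lambda\big)$$
of the spectrum of $H_{\rm free}$, where $C$ is universal.

In the notation of [7], this case has $\sigma(H)\le1$ and $v(H),\sigma_*(H),R(H)\le2\sqrt\omega$.

**Theorem 11 (Matrix Efron–Stein inequality, [16, Theorem 4.2]).** Let $\mathcal F$ be a symmetric matrix depending on finitely many independent uniform signs. Let $\mathcal F^e$ be its value after flipping sign $e$, and put $V=\frac14\sum_e(\mathcal F-\mathcal F^e)^2$. Then for all integers $p\ge1$,
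$$\big(\mathbb E\operatorname{tr}(\mathcal F-\mathbb E\mathcal F)^{2p}\big)^{1/(2p)}\le\sqrt{2(2p-1)}\,\big(\mathbb E\operatorname{tr}V^p\big)^{1/(2p)}.$$
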